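# Sharp Thresholds for Gap-Introducing Hardness in Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unweighted congestion games whose costs are polynomials of fixed degree $d$ with nonnegative coefficients. The problem is to decide whether there is an approximate pure Nash equilibrium ($\alpha$-PNE) in which given players use given strategies. Christodoulou, Gairing, Giannakopoulos, Poças and Waldmann proved NP-hardness for $\alpha<3^{d/2}$, on games with at most two strategies per player in which every $\alpha$-PNE is exact.

We show that on such games hardness extends to every $\alpha<3^d$ and, unless NP = coNP, no further. For $\alpha\ge3^d$ the equilibria are the solutions of a 2-CNF formula, which can be computed in polynomial time from any one equilibrium.

Still for two-strategy games, we locate the thresholds for three other gap conditions. If every player always has an $\alpha$-dominating strategy, the problem is polynomial from $3^{d/2}$ on, so the original bound is optimal for the original technique. If domination is required only at $\alpha$-PNE, the threshold is exactly $2^d$. If only the answers for exact and approximate equilibria have to agree, the problem is NP-hard for $\alpha=n^{d-\varepsilon}$ and polynomial for some $\alpha=O((n\log n)^d)$, where $n$ is the number of players.

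## 1 Introduction

In a congestion game each player selects a set of resources, and the cost of a resource grows with the number of its users. Unweighted congestion games always have pure Nash equilibria, often many. To predict what a particular player will do, one therefore has to ask whether *some* equilibrium has a given property.

Such questions tend to be NP-hard. The hardness is more convincing if it persists when players ignore improvements by a factor of up to $\alpha$. A *gap-introducing* reduction achieves this by producing games whose approximate equilibria are all exact. But polynomial costs limit the effect that one player can have on another. How large a gap can a reduction introduce? And what do the equilibria look like when the gap is larger than that?

### 1.1 Related Work

Existence of pure equilibria is due to Rosenthal [12]. With arbitrary increasing costs, finding an $\alpha$-PNE is PLS-hard, as Skopalik and Vöcking [13] showed by simulating circuits. With polynomial costs, Caragiannis et al. [4] find a $d^{O(d)}$-PNE in polynomial time, and a $(2+\varepsilon)$-PNE when $d=1$.

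Equilibria with prescribed properties were studied for normal-form games in [6, 8]. The closest work to ours is that of Christodoulou et al. [5], who brought these questions to polynomial congestion games. Their Theorem 2 proves NP-hardness for $\alpha<3^{d/2}$, using a circuit gadget that also underlies their other hardness results. We know of no improvement of this factor, and of no earlier limit on how large it could be.

Our gap conditions are akin to the stability conditions studied for mixed equilibria in [1, 2]. One of our algorithms follows the principle that a convex relaxation becomes exact on sufficiently stable instances [11].

### 1.2 Our Results and Techniques

The gadget of [5] is *binary*: each player has at most two strategies. It satisfies four successively weaker gap conditions. For binary games we determine how far hardness extends under each of them.

| Gap | Condition | NP-hard for | Limit |
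|---|---|---|---|
| uniform | every player always has an $\alpha$-dominating strategy | $\alpha<3^{d/2}$ [5] | in P for $\alpha\ge3^{d/2}$ (Thm 5) |
| strong | every $\alpha$-PNE is $\alpha$-dominating | $\alpha<2^d$ (Thm 2) | in P for $\alpha\ge2^d$ (Thm 4) |
| plain | every $\alpha$-PNE is exact | $\alpha<3^d$ (Thm 1) | in NP ∩ coNP for $\alpha\ge3^d$ (Thm 6) |
| weak | exact PNE and $\alpha$-PNE give the same answer | $\alpha\le n^{d-\varepsilon}$ (Thm 3) | in P for some $\alpha=O((n\log n)^d)$ (Thm 7) |

For linear costs, the last row raises the hardness factor from $\sqrt3$ to $n^{1-\varepsilon}$, even if only one player is prescribed. Without a prescription, a constant factor is achievable [4].

The limit $2^d$ holds for any number of strategies, and also for weighted games. With any number of strategies, we obtain the weaker limits $4^d$ and $n^{2d}$ for the last two rows.

The lower bounds (Section 3) use the two-resource gate of [5] with more inputs or with exact ties. Most of the work lies in the limit $3^d$. In Section 5 we show that in any binary game, each player has at most one "parent" who can change the ratio of her two costs by more than $3^d$. In Section 6 we use this to describe each connected set of equilibria by a 2-CNF formula. We then prove that there is only one such set.

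## 2 Model and Notation

A *game of degree* $d\ge1$ has $n$ players and a finite set of resources. Player $i$ has an explicitly given set $S_i$ of strategies, each a set of resources. Resource $e$ has a cost function $c_e$, a polynomial of degree at most $d$ with nonnegative rational coefficients. In a profile $s$, the load $x_e(s)$ is the number of users of $e$, and player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$. Only in Theorem 4 do we allow rational weights $w_i>0$; the load is then the total weight of the users.

For $\alpha\geq 1$, a profile $s$ is an *$\alpha$-PNE* if $C_i(s)\le\alpha C_i(\sigma,s_{-i})$ for all $i$ and $\sigma\in S_i$. An *(exact) equilibrium* is a 1-PNE. Following [5], $s_i$ is *$\alpha$-dominating* against $s_{-i}$ if $C_i(\sigma,s_{-i})>\alpha C_i(s)$ for all $\sigma\ne s_i$. A profile is $\alpha$-dominating if this holds for every player.

Rosenthal's potential is $\Phi(s)=\sum_e\sum_{x=1}^{x_e(s)}c_e(x)$. For each player $j$, it equals $C_j(s)$ plus the potential with $j$ deleted. Hence a unilateral move changes $\Phi$ by the change in the mover's cost, and minimizers of $\Phi$ are equilibria.

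The *base cost* of a strategy is $b(\sigma)=\sum_{e\in\sigma}c_e(1)$. Every cost function $c$ is convex and nondecreasing on $[0,\infty)$, with $c(\lambda x)\le\lambda^dc(x)$ for $\lambda\ge1$. So the cost of $\sigma$ always lies in $[b(\sigma),n^db(\sigma)]$, and moving or deleting one other player changes it by a factor of at most $2^d$. Also, for $x,y\ge0$,

$$c(x+y)\le\tfrac12c(2x)+\tfrac12c(2y)\le2^{d-1}\big(c(x)+c(y)\big),\tag{1}$$

$$c(x+1)\le\tfrac13c(3)+\tfrac23c(\tfrac32x)\le(\tfrac32)^d\big(\tfrac13c(2)+\tfrac23c(x)\big).\tag{2}$$

**Computational Complexity.** An instance of $\alpha$-PRESCRIBED is a game together with prescribed strategies for some of its players. The question is whether some $\alpha$-PNE obeys the prescription. This is the first problem of [5, Theorem 2]. The instance has

- *uniform gap $\alpha$* if every player $i$ has an $\alpha$-dominating strategy against every $s_{-i}$;
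- *strong gap $\alpha$* if every $\alpha$-PNE is $\alpha$-dominating;
- *(plain) gap $\alpha$* if every $\alpha$-PNE is exact;
- *weak gap $\alpha$* if, whenever some $\alpha$-PNE obeys the prescription, so does some exact equilibrium.

Each condition implies the next. We treat them as promises: hardness means a polynomial-time many-one reduction that outputs only instances with the stated gap. The degree $d$ is fixed, and so is $\alpha$ except in Theorems 3 and 7 and the remark after the latter.

## 3 The Hardness Gadgets

All players in this section have two strategies, *on* and *off*. A *literal* asserts that a certain player is on, or that she is off. Players are either *sources* or *gates*.

A gate $g$ of type $(m,\lambda)$, with $\lambda\ge\frac12$, reads $m$ literals of distinct earlier players, her *inputs*. Her *gadget* has two resources:

- one of cost $\lambda^dx^d$, used by $g$ when on and by each input whose literal is false;
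- one of cost $x^d$, used by $g$ when off and by each input whose literal is true.

A gadget may contain further resources used only by the inputs. If $q$ literals are true, then within her gadget $g$ pays $\rho(q)^d$ times as much for on as for off, where

$$\rho(q)=\frac{\lambda(1+m-q)}{1+q}.$$

As in [5, 13], geometric scaling makes the effect of later gadgets negligible.

**Lemma 1.** *For rational $\eta>0$, the gadgets can be rescaled in polynomial time so that the following holds for every gate and all $1\le\alpha<\gamma^d/(1+\eta)$. If $\rho(q)\ge\gamma$, off is $\alpha$-dominating. If $\rho(q)\le1/\gamma$, on is $\alpha$-dominating.*

*Proof.* Let $B$ bound the total cost of the resources of any gadget at load $n$, and put $\mu=1+2^dB/\eta$. Multiply the $g$-th gadget by $\mu^{-g}$. Each strategy of gate $g$ costs at least $2^{-d}\mu^{-g}$ in her own gadget. She appears otherwise only in later gadgets, which add at most $B\mu^{-g}/(\mu-1)=\eta2^{-d}\mu^{-g}$. ∎

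We reduce from 3-SAT with three distinct variables per clause. We view the formula $\varphi$ as a tree of two-input AND and OR nodes whose leaves are literals.

**Theorem 1.** *For $1\le\alpha<3^d$, $\alpha$-PRESCRIBED is NP-hard on binary games with gap $\alpha$, even with one prescribed player.*

*Proof.* Create a source for each variable. Represent each OR node by a gate of type $(2,1)$, and each AND node by a gate of type $(2,3)$. For $q=0,1,2$, the values of $\rho$ are $3,1,\frac13$ at an OR gate and $9,3,1$ at an AND gate. Call a profile *consistent* if every gate plays a strategy that is cheapest within her own gadget. We arrange that consistent profiles minimize the potential of every gadget.

In an OR gadget, the consistent states are those with loads $2$ and $1$. These already minimize its potential.

In an AND gadget with the gate off, the potential is $1+3^d+6^d$ for $q=0$, and $1+3^d+2^d$ for $q=1,2$. Put $\Lambda=6^d-2^d$ and $\kappa=\Lambda/(2^{d+1}-2)$. For each of the two inputs add

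- a private resource of cost $\frac\Lambda2x^d$, used when her literal is true;
- a resource of cost $\kappa x^d$, used by her when her literal is true, and by the other input when the other literal is false.

These contribute $2\kappa$ for $q=0$ and $2\kappa+\Lambda$ for $q=1,2$. All four states with the gate off now have equal potential. Switching the gate on preserves the potential if $q=2$ and raises it otherwise. So the consistent states are the minimizers.

Apply Lemma 1 with $\alpha(1+\eta)<3^d$. Every $\alpha$-PNE is then consistent. Every consistent profile minimizes $\Phi$ and is an exact equilibrium. Thus the game has gap $\alpha$.

Prescribe on for the root. In a consistent profile, a gate can be on only if her subformula is true under the assignment of the sources. Conversely, evaluating $\varphi$ on any assignment gives a consistent profile. So the answer is yes exactly when $\varphi$ is satisfiable. ∎

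For the next two results we need a *copy*, which is a gate of type $(1,1)$. Here $\rho(0)=2$ and $\rho(1)=\frac12$, so a copy prefers to agree with her literal. A *cell* consists of a source and a copy of her, where no other gate reads the source. When the two agree, a deviation multiplies the source's cost by exactly $2^d$.

**Theorem 2.** *For $1\le\alpha<2^d$, $\alpha$-PRESCRIBED is NP-hard on binary games with strong gap $\alpha$, even with one prescribed player. It is also NP-hard to decide whether a binary game has an $\alpha$-dominating profile.*

*Proof.* Rewrite $\varphi$ using AND nodes and negated wires, and create a cell for each variable. For each AND node, make two copies of each of its two input literals, and let a gate of type $(4,2)$ read the four copies. Apply Lemma 1 with $\alpha(1+\eta)<2^d$.

In an $\alpha$-PNE all copies are correct. So an AND gate sees $q\in\{0,2,4\}$, where $\rho$ equals $10,2,\frac25$. Hence the $\alpha$-PNE are exactly the correct evaluations of $\varphi$, and they are all $\alpha$-dominating. Prescribing that the output literal is true proves the first claim.

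For the second claim, append a last gate of type $(1,\frac12)$ reading the output literal. She is exactly indifferent if it is false. If it is true, then $\rho=\frac14$ and on is $\alpha$-dominating. ∎

**Theorem 3.** *For fixed $0<\varepsilon<1$, given a binary game and one prescribed player, it is NP-hard to distinguish the following cases: some exact equilibrium obeys the prescription, or no $n^{d-\varepsilon}$-PNE does.*

*Proof.* Let $\varphi$ have $N$ nodes, including leaves. Choose an integer $h\ge(2(5N)^d)^{1/\varepsilon}$ of polynomial magnitude. Create $2h$ cells for each variable and $h$ gates for each node.

- The gates of a leaf have type $(2h,h)$. They read the $2h$ copies of its variable, with the appropriate sign.
- The gates of an inner node read the $2h$ gates of its two children. They have type $(2h,h)$ for AND and $(2h,\frac12)$ for OR.

Then $n\le5hN$, so $n^{d-\varepsilon}\le h^d/2$. Apply Lemma 1 with $\eta=\frac12$, and prescribe on for one gate of the root.

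For type $(2h,h)$ we have $\rho(2h)<\frac12$, and $\rho(q)\ge h$ for $q\le h$. For type $(2h,\frac12)$ we have $\rho(0)>h$, and $\rho(q)\le\frac12$ for $q\ge h$. Hence evaluating $\varphi$ on a satisfying assignment gives an exact equilibrium that obeys the prescription.

Conversely, take an $(h^d/2)$-PNE. Assign each variable the majority value of its $2h$ copies, breaking ties arbitrarily. A gate of a false leaf sees $q\le h$, so she is off. By induction, a gate of a false AND node sees $q\le h$, and a gate of a false OR node sees $q=0$. These gates are off as well. So the prescription can be obeyed only if $\varphi$ is satisfiable. ∎

Since $h$ can be enlarged, $\alpha$-PRESCRIBED is in particular NP-hard for every constant $\alpha\ge1$, already for $d=1$.

## 4 Dominating Profiles

We now turn to the limits, starting with the one that matches Theorem 2. The function $F$ below is a fractional version of the approximate potential of Giannakopoulos and Poças [7].

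**Theorem 4.** *A game of degree $d$, possibly weighted and with any number of strategies, has at most one $2^d$-dominating profile. One can find it, or report that there is none, in polynomial time.*

*Proof.* Let $y$ assign to each player $i$ a probability vector $(y_{i\sigma})_{\sigma\in S_i}$, and put $x_e(y)=\sum_iw_i\sum_{\sigma\ni e}y_{i\sigma}$. The function

$$F(y)=\sum_e\int_0^{x_e(y)}c_e(z)\,dz+\sum_iw_i\sum_{\sigma\in S_i}y_{i\sigma}\sum_{e\in\sigma}c_e(w_i)$$

is convex, and $\partial F/\partial y_{i\sigma}=w_i\sum_{e\in\sigma}\big(c_e(x_e(y))+c_e(w_i)\big)$.

Evaluate this derivative at a $2^d$-dominating profile $s$. For $\sigma=s_i$ it is at most $2w_iC_i(s)$. For $\sigma\ne s_i$ it is, by (1), at least $2^{1-d}w_iC_i(\sigma,s_{-i})>2w_iC_i(s)$. All these derivatives are integer multiples of $\delta=D^{-(d+2)}$, where $D$ is a common denominator of the weights and coefficients. Convexity gives

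$$F(y)\ge F(s)+\delta\sum_i(1-y_{i,s_i}).$$

So $s$ is the unique minimizer of $F$.

The ellipsoid method [9] finds in polynomial time a feasible $y$ with $F(y)\le\min F+\delta/3$. If $s$ exists, then $y_{i,s_i}\ge\frac23$ for all $i$. We give each player her most likely strategy and test the result. ∎

An unweighted game with strong gap $\alpha\ge2^d$ therefore has exactly one $\alpha$-PNE, and PRESCRIBED is polynomial on such games. Uniqueness also gives a first limit for the plain gap.

**Corollary 1.** *In an unweighted game with gap $4^d$ and any number of strategies, the set of equilibria is $\prod_iB_i(s)$. Here $s$ is any equilibrium, and $B_i(s)$ is the set of best responses of $i$ at $s$.*

*Proof.* Suppose $C_i(\sigma,s_{-i})\le4^dC_i(s)$. The profile $s'=(\sigma,s_{-i})$ is a $4^d$-PNE, since the other players' costs change by factors of at most $2^d$. So it is exact. Thus every best response leads to an equilibrium, and every other strategy is worse by a factor greater than $4^d$.

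For $\tau\in B_j(s)$ and $j\ne i$ we have $C_j(\tau,s'_{-j})\le4^dC_j(s')$, so $\tau\in B_j(s')$. By symmetry, $B_j(s')=B_j(s)$. Hence all members of $\prod_iB_i(s)$ are equilibria with the same best-response sets.

Given two such products, choose members $s,t$ that agree in every coordinate where the factors intersect. Both are $2^d$-dominating in the game restricted to the strategies $\{s_i,t_i\}$. By Theorem 4 we have $s=t$, so the products coincide. ∎

## 5 Influence in Binary Games

In this section and the next, games are binary. For a player $i$ with two strategies, $\bar s_i$ is the one she does not use in $s$. We write $s^i$ for the result of flipping $i$, and $s^J$ for the result of flipping a set $J$. Put $A_i(s)=C_i(s^i)$.

We say that $j\ne i$ *sways* $i$ if, for some profile $s$,

$$C_i(s^j)\,A_i(s)>3^d\,C_i(s)\,A_i(s^j).$$

All four costs are then positive. The factors $C_i(s^j)/C_i(s)$ and $A_i(s)/A_i(s^j)$ are at most $2^d$, so both exceed $(3/2)^d$. Write $\nabla c(x)=c(x+1)-c(x)$.

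**Lemma 2.** *Suppose a flip of $j$ multiplies the cost of a strategy $\sigma$ of $i$ by $\phi>(3/2)^d$. After deleting any players other than $i$ and $j$, the same flip multiplies it by at least $\phi$.*

*Proof.* We have $\sum_{e\in\sigma}[c_e(x_e+\delta_e)-\phi c_e(x_e)]=0$, where $\delta_e\in\{-1,0,1\}$ and all loads count $i$. Each term is nonincreasing in $x_e$, because $\nabla c_e(x+\delta_e)\le\phi\nabla c_e(x)$. For $\delta_e\le0$ this is convexity, and for $\delta_e=1$ it is Lemma 10(a) in the appendix. Deleting players only lowers the $x_e$. ∎

**Lemma 3.** *Each player is swayed by at most one player.*

*Proof.* Suppose distinct players $j$ and $k$ sway $i$. By Lemma 2 we may delete everybody else. The choices of $j$ and $k$ form a square. Along some $j$-edge and some $k$-edge, the ratio of the two costs of $i$ changes by more than $3^d$. These edges share a corner $u$.

If the two flips from $u$ move the ratio in opposite directions, it varies by more than $9^d$. This is impossible, since with three players the cost of $\sigma$ lies in $[b(\sigma),3^db(\sigma)]$.

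Otherwise, both flips reduce the cost of the same strategy $\sigma$ to less than $(2/3)^d$ of its value at $u$. Consider $e\in\sigma$ with load $x$, counting $i$. If both flips leave $e$, then $x=3$, and its two new costs sum to at least $2(2/3)^dc_e(x)$. If not, they sum to at least $(1+2^{-d})c_e(x)\ge2(3/4)^dc_e(x)$. Summing over $\sigma$ gives a contradiction. ∎

We call the player who sways $i$, if there is one, her *parent* $\pi(i)$. Lemma 3 already shows that the factor in [5] is optimal for the technique used there.

**Theorem 5.** *For $\alpha\ge3^{d/2}$, $\alpha$-PRESCRIBED is polynomial on binary games with uniform gap $\alpha$.*

*Proof.* If a flip of $j$ changes the dominating strategy of $i$, then multiplying the two domination inequalities shows that $j$ sways $i$. So the dominating strategy of $i$ depends on at most one other player. We find this dependence by trying all flips from any one profile. The $\alpha$-PNE are the profiles in which everybody plays her dominating strategy, so they are described by a 2-CNF formula. ∎

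**Lemma 4.** *The map $\pi$ has no cycle of length three or more.*

*Proof.* Put $\omega(\sigma,\tau)=\sum_{e\in\sigma\cap\tau}\nabla c_e(1)$ and $a=2^d-1$. Then $\omega(\sigma,\tau)\le a\,b(\sigma)$. For each player $i$ with a parent, fix a profile $s$ witnessing this, and put

$$\nu(i)=\omega(s_i,\bar s_{\pi(i)})\,\omega(\bar s_i,s_{\pi(i)}).$$

It suffices to show that $\nu(i)<\nu(j)$ whenever $\pi(i)=j$ and $\pi(j)=k\ne i$.

Let $\iota$ be the strategy of $i$ in the profile fixed for $j$, and let $\iota'$ be her other strategy. Name the strategies of $j$ as $\sigma,\sigma'$ and those of $k$ as $\tau,\tau'$, so that $\nu(i)=ww'$ and $\nu(j)=vv'$ with

$$w=\omega(\sigma,\iota),\quad w'=\omega(\sigma',\iota'),\quad v=\omega(\sigma,\tau),\quad v'=\omega(\sigma',\tau').$$

In the profile fixed for $j$, moving $k$ from $\tau'$ to $\tau$ multiplies the cost of $\sigma$ by some $\phi$. The reverse move multiplies the cost of $\sigma'$ by some $\phi'$, and $\phi\phi'>3^d$.

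Keep only $j$ and $k$. Lemma 2 gives $\phi\le1+v/b(\sigma)$ and $\phi'\le1+v'/b(\sigma')$, so $v,v'>0$. Suppose $ww'\ge vv'$, and put $y=\min\{1,w/v\}$. The quantity $v'/b(\sigma')$ is at most $a$, and also at most $av'/w'\le aw/v$. Hence $\phi'\le1+ay$.

Now keep only $i$, $j$ and $k$. Before $k$ moves to $\tau$, the cost of $\sigma$ is at least $b(\sigma)+w\ge v(1/a+y)$. Put $\theta=(3^d-2^d)/a\ge1$. By Lemma 10(b), the move adds at most $v+(\theta-1)\min\{v,w\}$. So Lemma 2 gives

$$\phi\le1+\frac{1+(\theta-1)y}{1/a+y}=\frac{2^d+(3^d-2^d)y}{1+ay}\le\frac{3^d}{1+ay}.$$

This contradicts $\phi\phi'>3^d$. ∎

## 6 The Structure of Equilibria

This section proves that Theorem 1 is tight. Let $\mathcal E$ be the set of exact equilibria. We regard it as a graph in which two profiles are adjacent if they differ by one flip.

**Theorem 6.** *In a binary game with gap $\alpha\ge3^d$, the graph $\mathcal E$ is connected. Given any one equilibrium, a 2-CNF formula with solution set $\mathcal E$ can be computed in polynomial time.*

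*Consequently, $\alpha$-PRESCRIBED on these games has polynomial-time checkable certificates for both answers, and it is not NP-hard unless NP = coNP. For $d=1$ it is solvable in polynomial time.*

Fix such a game; it also has gap $3^d$. At a profile $s$, a player $i$ with two strategies is

- *unhappy* if $C_i(s)>3^dA_i(s)$;
- *locked* if $A_i(s)>3^dC_i(s)$;
- *free* if $s$ and $s^i$ both lie in $\mathcal E$, in which case $A_i(s)=C_i(s)$.

The gap condition says that every profile outside $\mathcal E$ has an unhappy player. Call a strategy *dear* if its base cost strictly exceeds that of its owner's other strategy. Put $W(\sigma,\tau)=\sum_{e\in\sigma\cap\tau}c_e(2)$, and note that $W(\sigma,\tau)\le2^db(\sigma)$.

### 6.1 Local Properties

**Lemma 5.** *Let $s\in\mathcal E$, and let $i\ne j$ be unhappy at $s^j$. Then:*

*(a) $j=\pi(i)$, the strategy $s_i$ is dear, and $i$ is not locked at $s$.*

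*(b) $A_i(s)<W(s_i,\bar s_j)\le A_j(s)$.*

*(c) If $i$ is free at $s$ and $j$ is not locked at $s$, then $C_j(s^i)>C_j(s)$ and $j$ is not locked at $s^i$.*

*Proof.* Let $C,A$ be the two costs of $i$ at $s$, let $C',A'$ be those at $s^j$, and let $W=W(s_i,\bar s_j)$. We have

$$2^dC\ge C'>3^dA'\ge(3/2)^dA\ge(3/2)^dC.$$

So $j$ sways $i$. Also $A<(4/3)^dC$, so $i$ is not locked.

Apply (2) to the resources of $s_i\cap\bar s_j$. The other loads on $s_i$ do not rise, and $\frac23(\frac32)^d\ge1$. Therefore

$$A<(2/3)^dC'\le\tfrac13W+\tfrac23C\le\tfrac13W+\tfrac23A.$$

Thus $A<W$ and $(2/3)^dC'<W$. It follows that $b(\bar s_i)\le A'<2^{-d}W\le b(s_i)$, so $s_i$ is dear. At $s^j$ both players use $s_i\cap\bar s_j$, which gives $W\le A_j(s)$. This proves (a) and (b).

For (c), delete $j$. Then $\bar s_i$ costs at most $A'$, and $s_i$ costs at least $2^{-d}C'>A'$. So flipping $i$ strictly lowers the potential with $j$ deleted. As $\Phi(s^i)=\Phi(s)$, we get $C_j(s^i)>C_j(s)$. Moreover,

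$$A_j(s^i)-C_j(s^i)=\Phi(s^{ij})-\Phi(s^i)<\Phi(s^j)-\Phi(s)=A_j(s)-C_j(s)\le(3^d-1)C_j(s).$$

Hence $j$ is not locked at $s^i$. ∎

**Lemma 6.** *A profile $u\notin\mathcal E$ has at most two neighbours in $\mathcal E$. If it has two, they can be named $u^j,u^k$ so that $k=\pi(j)$, the strategy $u_j$ is dear, and $C_j(u^{jk})<W(u_j,u_k)$.*

*Proof.* Let $j$ be unhappy at $u$. By Lemma 5(a), every $k\ne j$ with $u^k\in\mathcal E$ is the parent of $j$. So only $u^j$ and $u^{\pi(j)}$ can lie in $\mathcal E$. The remaining claims are Lemma 5(a,b) with $s=u^k$. ∎

### 6.2 A Single Component

Call an equilibrium *grounded* if no free player uses a dear strategy. From any equilibrium we reach a grounded one in the same component by at most $n$ flips away from dear strategies.

Fix a grounded equilibrium $o$, and let $K$ be its component. We identify a set $S$ of players with the profile $o^S$. The following description resembles the representation of median graphs by partial orders with conflicts [3].

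A *chain* is a nonempty sequence $i_1,\dots,i_m$ of distinct players whose prefix sets $Q_r=\{i_1,\dots,i_r\}$ lie in $\mathcal E$, with $Q_r-i_{r-1}\notin\mathcal E$ for $2\le r\le m$. Let $M$ be the set of last players of chains. We will see that each $i\in M$ ends only one chain, and we write $Q(i)$ for its set of players. A set $S\subseteq M$ is *closed* if $Q(i)\subseteq S$ for all $i\in S$. Two players $i,j\in M$ *clash* if $Q(i)\cup Q(j)\notin\mathcal E$.

**Lemma 7.**

*(a) If $i$ belongs to some member of $K$, then $o_i$ is not dear.*

*(b) In every chain, $i_{r-1}=\pi(i_r)$. No two chains end in the same player.*

*(c) $K$ consists exactly of the closed sets without clashes.*

*Proof.* (a) Let $K_0$ be the family of sets that can be built from $\emptyset$ through equilibria by adding, one at a time, players $i$ for whom $o_i$ is not dear. We show by induction on $|S|$ that $S\in K_0$ and $S\triangle\{j\}\in\mathcal E$ imply $S\triangle\{j\}\in K_0$. This gives $K=K_0$.

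The claim is immediate if $j\notin S$ and $o_j$ is not dear. Otherwise $j$ flips to a strategy that is not dear, and $S\ne\emptyset$ because $o$ is grounded. Let $\ell$ be the last player added to $S$; we may assume $\ell\ne j$. The profile $u=(S-\ell)\triangle\{j\}$ has the equilibrium neighbours $S-\ell$ and $S\triangle\{j\}$. Neither $u_j$ nor $u_\ell$ is dear, so $u\in\mathcal E$ by Lemma 6. By induction $u\in K_0$, and then $u+\ell\in K_0$.

(b) The profile $Q_r-i_{r-1}\notin\mathcal E$ has the equilibrium neighbours $Q_r$ and $Q_{r-2}$. By (a), the strategy of $i_{r-1}$ in it is not dear. Lemma 6 gives $i_{r-1}=\pi(i_r)$.

So if two different chains end in the same player, one is a proper suffix of the other. Then there is a chain $i_1,\dots,i_m,i$ with $m\ge1$ and $\{i\}\in\mathcal E$. Since $Q_{m-1}+i\notin\mathcal E$, there is a least $r$ with $Q_r+i\notin\mathcal E$, and $1\le r<m$. This profile has the equilibrium neighbours $Q_r$ and $Q_{r-1}+i$. As $\pi(i)=i_m\ne i_r$, Lemma 6 gives $\pi(i_r)=i$. We obtain a cycle of length at least three, contrary to Lemma 4.

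(c) A *leaf* of a closed set $S$ is a member $\ell$ such that $S-\ell$ is closed. Every closed set is the union of the chains of its leaves.

Let $S$ be closed and without clashes. If it has at most two leaves, it is an equilibrium by definition. If it has more, it has three equilibrium neighbours by induction, so it is an equilibrium by Lemma 6. Removing leaves connects it to $\emptyset$, so $S\in K$.

For the converse, since $K=K_0$, it suffices to consider such a set $S$ and a player $j\notin S$ with $S+j\in\mathcal E$. We show that $S+j$ is closed and has no clashes. Call a closed set $T\subseteq S$ *good* if $T+j\in\mathcal E$. If $T$ is good and $\ell\ne\pi(j)$ is a leaf of $T$, then $T-\ell$ is good, by (a) and Lemma 6 applied to $T-\ell+j$.

If $j$ has no parent in $S$, all closed subsets of $S$ are therefore good. Then $Q(j)=\{j\}$, and $j$ clashes with no member of $S$.

Otherwise let $k=\pi(j)\in S$. All closed subsets containing $k$ are good, and there are two cases.

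*Case 1: $Q(k)-k$ is not good.* Then $j$ extends the chain of $k$, so $Q(j)=Q(k)+j$. For $i\in S$ the set $Q(i)\cup Q(k)$ is good, so $i$ and $j$ do not clash.

*Case 2: $Q(k)-k$ is good.* We claim that $T-k$ is good for every closed $T\subseteq S$ having $k$ as a leaf. If $T\ne Q(k)$, then $T$ has another leaf $\ell$. The profile $T-k+j$ has the equilibrium neighbours $T+j$, $T-k$ and, by induction, $T-\ell-k+j$. Lemma 6 proves the claim. So again all closed subsets of $S$ are good. ∎

**Lemma 8.** *Let $T\in K$ consist of players who are free at $o$. If a player $j$ with two strategies is not locked at $T$, then she is free at some $T'\subseteq T$ with $C_j(T)\le C_j(T')$.*

*Proof.* The members of $T$ form one-player chains, so all subsets of $T$ lie in $K$. We use induction on $|T|$ and, for fixed $T$, on the value $A_j(T)$.

If $j$ is free at $T$, we are done. Otherwise her flip makes some player $i$ unhappy, and $i\ne j$ because $j$ is not locked. By Lemma 5, at $T$ player $i$ uses a dear strategy, is not locked, and has $A_i(T)<A_j(T)$.

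By induction, $i$ is free at some member of $K$. So $o_i$ is not dear, by Lemma 7(a). Hence $i\in T$, and $i$ is free at $T$. By Lemma 5(c), $j$ is not locked at $T-i$, and $C_j(T-i)>C_j(T)$. Apply the induction hypothesis to $T-i$. ∎

### 6.3 Connectivity

If two equilibria differ and every differing player is locked in both, Theorem 4 gives a contradiction. We cannot always arrange this. However, we can choose two equilibria so that a differing player who is not locked has low cost, and that is enough.

**Lemma 9.** *If $\mathcal E$ is disconnected, there are distinct $s,t\in\mathcal E$ with the following property for every $j$ with $s_j\ne t_j$. If $j$ is not locked at $s$, then $t_j$ is dear and $C_j(s)\le2^dC_j(t)$. The same holds with $s$ and $t$ exchanged.*

*Proof.* Choose grounded equilibria $o,o'$ in different components at minimum Hamming distance. Let $\Delta$ be the set of players on which they differ. Let $X$ and $X'$ be the members of $\Delta$ who are free at $o$ and at $o'$, respectively.

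For $i\in X$, the strategy $o'_i$ is dear. Otherwise neither of her strategies is dear, so $o^i$ is grounded by Lemma 7(a), and it is closer to $o'$. Symmetrically, $o_i$ is dear for $i\in X'$. Thus $X\cap X'=\emptyset$.

We construct $R\subseteq X$ with $s=o^R$ in the component $K$ of $o$. The symmetric construction gives $R'\subseteq X'$ and $t=(o')^{R'}$. Then $s\ne t$, they differ exactly on $\Delta\setminus(R\cup R')$, and $t$ agrees with $o'$ on $X$. Below, sets of players denote profiles relative to $o$.

*Clashes in $X$.* If $j,k\in X$ clash, one is the parent of the other, by Lemma 6. Put $W_{jk}=W(o'_j,o'_k)$, and note that $W_{jk}\le C_j(t)$. Suppose $T\subseteq X\setminus\{j,k\}$ and neither $T+j$ nor $T+k$ has a clash. Both are then in $K$, while $T+j+k\notin\mathcal E$ by Lemma 7(c). Lemma 6 gives

$$\big[\,k=\pi(j)\text{ and }C_j(T)<W_{jk}\,\big]\quad\text{or}\quad\big[\,j=\pi(k)\text{ and }C_k(T)<W_{jk}\,\big].\tag{3}$$

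Call two clashing members of $X$ *twins* if each is the parent of the other. Let $R_0$ consist of the members of $X$ who do not clash with a parent in $X$. Let $Y$ consist of $R_0$ and all twins. From these definitions,

$$\text{if }i\in Y\text{ clashes with }k\in X,\text{ then }i=\pi(k).\tag{4}$$

In particular, the only clashes inside $Y$ are between twins.

*Choosing between twins.* Fix twins $j,k$ and put $W=W_{jk}$. A *context* is a subset of $Y\setminus\{j,k\}$ without clashes. We claim that one of the two twins has cost at most $2^dW$ in every context.

Suppose instead that $C_j(U)>2^dW$ and $C_k(U')>2^dW$ for contexts $U,U'$. Call a context *$j$-heavy* if $C_j>W$ there, and *$k$-heavy* if $C_k>W$. By (3), no context is both.

Partition $Y\setminus\{j,k\}$ into blocks, namely twin pairs and singletons. The contexts are the sets with at most one player per block. Start from $(V,V')=(U,U')$ and exchange the contents of $V$ and $V'$ block by block. For each block, empty it in $V$, empty it in $V'$, refill it in $V$, and refill it in $V'$.

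At every moment, all players but at most one use their $U$-strategy in $V$ or in $V'$. Player $j$ uses it in both. So $x_e(U)\le x_e(V)+x_e(V')$ for $e\in o_j$, and (1) gives

$$C_j(U)\le2^{d-1}\big(C_j(V)+C_j(V')\big).$$

Hence one of $V,V'$ is $j$-heavy. By the same argument with $U'$, one of them, necessarily the other, is $k$-heavy. Each step leaves $V$ or $V'$ unchanged, so $V$ remains the $j$-heavy one throughout. But at the end $V=U'$, which is $k$-heavy. This proves the claim.

Let $R$ consist of $R_0$ and one twin from each pair, where the omitted twin satisfies the claim. Then $R$ has no clashes, so $R\in K$.

*Verifying the property.* Let $j$ with $s_j\ne t_j$ be not locked at $s$. By Lemma 8 there is $T\subseteq R$ with $T+j\in K$ and $C_j(s)\le C_j(T)$.

*Case 1: $j\notin X$.* Then $\{j\}\notin\mathcal E$, so $j$ has a predecessor $k$ in her chain, and $k\in T$. The set $T-k+j$ is adjacent to $K$ but is not closed, so it is not an equilibrium. It has the equilibrium neighbours $T+j$ and $T-k$, and $o_k$ is not dear. By Lemma 6, $t_j$ is dear and

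$$C_j(T)<W(t_j,o_k)\le2^db(t_j)\le2^dC_j(t).$$

In the remaining cases $j\in X$, so we already know that $t_j$ is dear.

*Case 2: $j$ is an omitted twin,* with partner $k$. Since $T+j$ has no clash, $T$ is a context. So $C_j(T)\le2^dW_{jk}\le2^dC_j(t)$.

*Case 3: $j\in X\setminus Y$.* Then $j$ clashes with $k=\pi(j)\in X$, so $k\notin T$, and $j$ is not the parent of $k$. Obtain $T_1$ from $T$ by removing the parent of $k$, if present. By (4), $T_1+k$ has no clash. So (3) gives $C_j(T_1)<W_{jk}$, and $C_j(T)\le2^dC_j(T_1)\le2^dC_j(t)$. ∎

*Proof of Theorem 6.* Suppose $\mathcal E$ is disconnected, and take $s,t$ from Lemma 9. Put $L(\sigma,u)=\sum_{e\in\sigma}c_e(x_e(u))$ and

$$Z_j=L(t_j,s)-C_j(s)+L(s_j,t)-C_j(t).$$

We have $Z_j=0$ when $s_j=t_j$. Since costs are nondecreasing,

$$\sum_jZ_j=\sum_e\big(c_e(x_e(s))-c_e(x_e(t))\big)\big(x_e(t)-x_e(s)\big)\le0.$$

We obtain a contradiction by showing that $Z_j>0$ whenever $s_j\ne t_j$. By (1) and $b(t_j)\le C_j(t)$,

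$$L(t_j,s)\ge2^{1-d}A_j(s)-C_j(t),\tag{5}$$

and the same holds with $s$ and $t$ exchanged.

If $j$ is locked at both profiles, then $L(t_j,s)>2C_j(s)-C_j(t)$ and $L(s_j,t)>2C_j(t)-C_j(s)$. Adding these gives $Z_j>0$.

Otherwise, say $j$ is not locked at $s$. Then $t_j$ is dear, so $s_j$ is not, and hence $j$ is locked at $t$. Using $A_j(s)\ge C_j(s)$ and $C_j(s)\le2^dC_j(t)$ in (5), we get

$$L(t_j,s)-C_j(s)\ge-(1-2^{1-d})C_j(s)-C_j(t)\ge-(2^d-1)C_j(t).$$

By (2) and $b(s_j)\le b(t_j)\le C_j(t)$,

$$3^dC_j(t)<A_j(t)\le(\tfrac32)^d\big(\tfrac13\,2^dC_j(t)+\tfrac23L(s_j,t)\big).$$

So $L(s_j,t)>2^dC_j(t)$, and again $Z_j>0$. Thus $\mathcal E$ is connected.

Given an equilibrium, we move to a grounded one. There are at most $n$ chains, and we find them by repeatedly trying all one-player extensions. We then test all pairs for clashes. Let $z_i$ indicate that $i$ is flipped. By Lemma 7, $\mathcal E$ is described by the following clauses:

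- $\neg z_i$ for $i\notin M$;
- $z_i\to z_k$ for $i\in M$ and $k\in Q(i)$;
- $\neg z_i\vee\neg z_j$ for clashing $i,j$.

A prescription adds unit clauses. Any equilibrium therefore certifies the answer, whether it is yes or no, and an equilibrium always exists. As in [10], an NP-hardness reduction would then put SAT in coNP.

For $d=1$, the polynomial-time algorithm of [4] finds a $(2+\varepsilon)$-PNE for any fixed $\varepsilon>0$. With $\varepsilon=1$, the gap makes this an exact equilibrium. ∎

## 7 Weak Gaps

It remains to show that the exponent in Theorem 3 is optimal for binary games. The argument applies whenever each player has $n^{o(1)}$ strategies.

**Theorem 7.** *Suppose every player has at most $r$ strategies, and put $\beta=1+8r\ln(4nr)$. There is a deterministic polynomial-time algorithm that accepts if some exact equilibrium obeys the prescription, and rejects if no $2(n\beta)^d$-PNE does.*

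*Proof.* We maintain sets $T_i\subseteq S_i$. Initially $T_i$ contains only the prescribed strategy of $i$ if she has one, and $T_i=S_i$ otherwise. Let $N_{ie}$ count the players $j\ne i$ for whom some strategy in $T_j$ contains $e$, and put

$$D_i(\tau)=\sum_{e\in\tau}c_e(1+N_{ie}).$$

As long as some $\sigma\in T_i$ and $\tau\in S_i$ satisfy $b(\sigma)>D_i(\tau)$, delete $\sigma$ from $T_i$. Accept if all sets remain nonempty.

Let $s$ be an exact equilibrium that obeys the prescription. While all its strategies are present, $b(s_i)\le C_i(s)\le C_i(\tau,s_{-i})\le D_i(\tau)$. So none of them is ever deleted, and we accept.

Now suppose we accept. Choose each $s_i\in T_i$ uniformly and independently. Let $X_{ie}$ be the number of users of $e$ other than $i$; its mean is at least $N_{ie}/r$. Call $e$ *bad for $i$* if $1+X_{ie}<(1+N_{ie})/\beta$. This requires $N_{ie}>\beta-1$ and $X_{ie}<N_{ie}/(2r)$. By the Chernoff bound, it has probability at most $\exp(-N_{ie}/(8r))\le1/(4nr)$.

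By Markov's inequality, bad resources contribute more than half of $D_i(\tau)$ with probability at most $1/(2nr)$. So there is an outcome $s$ in which this happens for none of the at most $nr$ pairs $(i,\tau)$. For that outcome, and all $i$ and $\tau$,

$$C_i(s)\le n^db(s_i)\le n^dD_i(\tau)\le2(n\beta)^d\,C_i(\tau,s_{-i}).$$

So $s$ is a $2(n\beta)^d$-PNE that obeys the prescription. ∎

For unrestricted $r$, the same algorithm works with the factor $n^{2d}$, because $D_i(\tau)\le n^dC_i(\tau,s_{-i})$ in every profile.

## 8 Discussion and Future Directions

For binary games, the factor $3^{d/2}$ of [5] is optimal under the uniform gap condition. It improves to $2^d$, $3^d$ and $n^{d-\varepsilon}$ as that condition is relaxed. The first two of these bounds, and the exponent in the third, cannot be increased unless NP = coNP.

Two questions remain open. First, Theorem 6 needs one equilibrium to start from. Can one be found in polynomial time in every binary game with gap $3^d$, for every $d$? Theorem 4 does this under a strong gap, but its relaxation does not handle ties.

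Second, with arbitrarily many strategies per player, our bounds place the plain threshold between $3^d$ and $4^d$, and the weak threshold between $n^{d-\varepsilon}$ and $n^{2d}$. Our proof of Lemma 3 depends on there being two strategies, so closing the first interval seems to need a new idea.

## A Technical Lemmas

**Lemma 10.** *Let $c$ be a polynomial of degree at most $d$ with nonnegative coefficients. Then:*

*(a) $\nabla c(x+1)\le(3/2)^d\,\nabla c(x)$ for $x\ge1$.*

*(b) $\nabla c(2)\le\dfrac{3^d-2^d}{2^d-1}\,\nabla c(1)$.*

*Proof.* By linearity it suffices to consider $c(x)=x^k$ with $1\le k\le d$.

(a) We have $\nabla c(x)=(x+1)^k\big(1-(\frac{x}{x+1})^k\big)$. When $x\ge1$ increases by one, the first factor grows by a factor of at most $(3/2)^k$, and the second factor decreases.

(b) We have

$$\frac{\nabla c(2)}{\nabla c(1)}+1=\frac{3^k-1}{2^k-1}=\frac{\sum_{l=0}^{k-1}2^l\cdot2(3/2)^l}{\sum_{l=0}^{k-1}2^l}.$$

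This is a weighted average of the first $k$ terms of an increasing sequence, so it is nondecreasing in $k$. ∎
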